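# Agnostic Boosting by a Hybrid Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the agnostic boosting theorem of Kalai and Kanade (2009). The proof starts from an imaginary majority vote of noisy copies of the true label and replaces the voters by weak hypotheses, one at a time. An identity gives the effect of each replacement. No surrogate loss, step size, regret bound or case analysis is needed. The accuracy, confidence, number of rounds and sample budget are those of the original statement, and only labels are modified. The booster, a form of boost-by-majority (Freund, 1995), is not the original one. Some change is necessary: we show that the original procedure, which reuses one validation sample, can violate its stated guarantee.

## 1 Introduction

An agnostic weak learner recovers a fraction $\gamma$ of the correlation of the best classifier in a class $\mathcal C$, up to an additive error $\epsilon_0$, however the examples are labeled. Kalai and Kanade [1] showed that $O(1/(\gamma^2\epsilon^2))$ calls to such a learner suffice to come within $\epsilon_0/\gamma+\epsilon$ of the best correlation. Their reduction changes only labels, so the weak learner has to handle just one distribution on unlabeled examples.

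This paper proves the theorem by a hybrid argument. Imagine $T$ independent voters, each with correlation $\gamma$ to the true label $y$. Their total is close to $\gamma Ty$, so the vote is almost always right, even against a threshold drawn uniformly from $[-\gamma T,\gamma T]$. Against such a threshold, each voter is *pivotal* with probability at most $1/(\gamma T)$.

Now replace the imaginary voters by weak hypotheses, one at a time. A voter matters only when it is pivotal, so we show the weak learner each true label with probability proportional to the chance of that event (Figure 1). Each replacement then costs at most $1/T$ times the error of the best classifier in $\mathcal C$, plus a term in $\epsilon_0$. After $T$ replacements, all the voters are real.

---

**Simplified procedure**

1. Set $H^0=0$. For $t=1,\dots,T$:
   - For each fresh example $(x,y)$, add $T-t$ independent random signs of mean $\gamma y$ to $H^{t-1}(x)$. Keep the label if the total lies in $(-\gamma T,\gamma T)$. Otherwise replace it by a fair coin.
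   - Run the weak learner on these examples to get $g^t$, and set $H^t=H^{t-1}+g^t$.
2. Output $\operatorname{sign}(H^T+\theta)$, with $\theta$ uniform on $[-\gamma T,\gamma T]$.

---

Figure 1: A label is kept when the simulated election is close. This is Figure 2 without its validation step, in the case where weak hypotheses are $\pm1$-valued and $\gamma T$ is an integer of the same parity as $T$.

The theorem of [1] is commonly used as a statement that a booster exists (see, e.g., [2, Theorem 3.4]). We prove that statement with all of its original parameters. As printed, it also names a particular procedure. Ghai and Singh [3] reported an error in the analysis of that procedure, which can be repaired by drawing fresh samples in every round. Proposition 1 shows that the printed statement is false without some modification. Our proof does not analyze the repaired procedure or its MadaBoost weights.

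**Related work.** The proofs of Kalai and Kanade [1], Feldman [4], and Ghai and Singh [3, 5] have three components:

1. a second-order bound on the change of a surrogate potential, with a suitably chosen step size;
2. a comparison that converts a statement about the surrogate into one about classification error;
3. a second kind of step, along the negated current classifier, with a test in each round and a case analysis.

The simplest earlier proof we know, and the closest to ours, is due to Brukhim, Chen, Hazan and Moran [6]. It avoids the third component. It obtains the first from the regret bound for online gradient descent, and the second from a three-case projection lemma. Its output is a randomized classifier with a guarantee on the training sample, which is extended to the population by sample compression. The recent booster of da Cunha, Høgsgaard and Paudice [7] has nearly optimal sample complexity, but it needs a distribution-free weak learner and many more calls.

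The proof below has none of the three components. It tracks the correlation of the vote itself, so there is nothing to convert. That correlation is affine in each voter, so there is no second-order term.

Several ingredients are borrowed. Relabeling comes from [1, 4]. The inequality $w(yc-1)\ge yc-1$ and the clipping of a vote at $\pm\gamma T$ appear in [6]. Weighting an example by the chance that a vote is pivotal, with future votes modeled by biased coins, is Freund's boost-by-majority [8]. Our hybrids can be read as its time-dependent potentials [9], and our simulation as a random playout in the sense of online learning [10]. Random thresholds are used for rounding in [11, 12]. What we believe to be new is the observation that a random threshold on $[-\gamma T,\gamma T]$ makes boost-by-majority agnostic, together with the resulting proof.

### 1.1 Preliminaries

We use the model of [1]. Let $\mu$ be a distribution on a finite or countable set $X$, and let $f:X\to[-1,1]$ be an arbitrary *target*. Under $\mathcal D=\langle\mu,f\rangle$, the point $x$ has law $\mu$ and its label $y\in\{-1,1\}$ has conditional mean $f(x)$. For $h:X\to[-1,1]$ and a class $\mathcal C$ of $\pm1$-valued classifiers, write

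$$\operatorname{cor}(h)=\mathbb E_{\mathcal D}[y\,h(x)],\qquad \operatorname{cor}(\mathcal C)=\sup_{c\in\mathcal C}\operatorname{cor}(c).$$

A *vote of mean $a$* is a $\pm1$-valued random variable with expectation $a$. One example is $\operatorname{sign}(a+u)$, with $u$ uniform on $[-1,1]$. We take $\operatorname{sign}(0)=1$.

A *label oracle* for $f$ answers each query $x$ with a fresh vote of mean $f(x)$. An $(m,q)$-learner receives $m$ independent points from $\mu$ and makes at most $q$ queries. The queries may be confined to those points or may be membership queries.

**Definition 1** ([1]). *A learner is a $(\gamma,\epsilon_0,\delta)$ weak learner for $\mathcal C$ and $\mu$ if, for every target, with probability at least $1-\delta$ it returns $g:X\to[-1,1]$ with $\operatorname{cor}(g)\ge\gamma\operatorname{cor}(\mathcal C)-\epsilon_0$.*

To *relabel by* $w:X\times\{-1,1\}\to[0,1]$ is to keep the oracle's answer $y$ with probability $w(x,y)$, and otherwise to return a fair sign. The result is a label oracle for the target $x\mapsto\mathbb E[w(x,y)\,y\mid x]$. Given this oracle, a weak learner therefore returns, with probability at least $1-\delta$, a function $g$ such that

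$$\mathbb E_{\mathcal D}[w(x,y)\,y\,g(x)]\ \ge\ \gamma\,\mathbb E_{\mathcal D}[w(x,y)\,y\,c(x)]-\epsilon_0\qquad\text{for all }c\in\mathcal C.\tag{1}$$

The only outside result we use is Hoeffding's inequality [13]. It says that the average of $s$ independent $[-1,1]$-valued variables exceeds its mean by $\lambda>0$ or more with probability at most $e^{-s\lambda^2/2}$. The same bound holds for deviations below the mean.

## 2 Boosting procedure and main results

Put $N=\gamma T$, and let $\theta$ be uniform on $[-N,N]$. Define

$$\rho(z)=\mathbb E_\theta[\operatorname{sign}(z+\theta)]=\max\{-1,\min\{1,z/N\}\},\qquad p(z)=\frac N2\big(\rho(z+1)-\rho(z-1)\big).$$

Thus $p(z)/N$ is the probability that a voter is pivotal when the other votes total $z$. Since $\rho$ is nondecreasing and $(1/N)$-Lipschitz, $0\le p(z)\le1$.

---

**MAJORITY BOOSTER**

Inputs: independent points $x_1,\dots,x_{Tm+s}$ from $\mu$, parameters $T,s,\gamma$, label oracle $L$, and $(m,q)$-learner $W$.

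1. Set aside $x_1,\dots,x_s$. For $t=1,\dots,T$, obtain $g^t$ by running $W$ on the next $m$ points. Answer each of its queries $x$ as follows.
   - (a) Get $y=L(x)$.
   - (b) Draw $T-1$ fresh independent votes: one each of mean $g^1(x),\dots,g^{t-1}(x)$, and $T-t$ of mean $\gamma y$. Let $Z^t$ be their sum.
   - (c) Answer $y$ with probability $p(Z^t)$, and a fair sign otherwise.
2. Draw $s$ independent copies $h_1,\dots,h_s$ of the random classifier
$$h(x)=\operatorname{sign}\Big(\theta+\sum_{t=1}^T\operatorname{sign}\big(g^t(x)+u_t\big)\Big),$$
where $\theta\in[-N,N]$ and $u_1,\dots,u_T\in[-1,1]$ are independent and uniform.
3. Query the labels of $x_1,\dots,x_s$. Output the copy $\hat h$ with the largest empirical correlation on these examples.

---

Figure 2: The full procedure. The numbers $\theta,u_1,\dots,u_T$ are drawn once per copy, so each copy is a deterministic function $X\to\{-1,1\}$.

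**Theorem 1.** *Let $0<\gamma\le1$, $0<\delta<1$ and $\epsilon>0$, and let $W$ be a $(\gamma,\epsilon_0,\delta)$ weak learner for $\mathcal C$ and $\mu$. Take integers $T\ge\frac{29}{\gamma^2\epsilon^2}$ and $s\ge\frac{64}{\epsilon^2}\ln\frac1\delta$. For every target, with probability at least $1-4\delta T$, the output of* MAJORITY BOOSTER *satisfies*

$$\operatorname{cor}(\hat h)\ \ge\ \operatorname{cor}(\mathcal C)-\frac{\epsilon_0}{\gamma}-\epsilon .$$

This is the guarantee of [1, Theorem 1], which uses the larger value $s=\frac{200}{\gamma^2\epsilon^2}\ln\frac1\delta$. As in [1], the booster makes $T$ calls to $W$, uses $Tm+s$ points and at most $Tq+s$ labels, and has polynomial overhead. It makes membership queries only if $W$ does. The applications in [1] to decision trees and halfspaces use only these properties, so they carry over.

The next statement explains why the original procedure cannot be kept as it stands. It plays no part in the proof of Theorem 1.

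**Proposition 1.** *There is an instance, with a weak learner satisfying Definition 1, on which Theorem 1 of [1] promises correlation at least $0.71$ with probability at least $0.96$, while the procedure of [1, Figure 2] returns correlation at most $1/2$ with probability at least $0.98$.*

## 3 Analysis of the booster

We first bound the expected correlation of the random classifier $h$. We then check that Step 3 selects a good copy.

Round $t$ relabels by the function

$$w^t(x,y)=\mathbb E[\,p(Z^t)\mid x,y\,]\in[0,1],$$

which is determined by $g^1,\dots,g^{t-1}$.

**Lemma 1.** *Fix $g^1,\dots,g^T$, and suppose that each $g^t$ satisfies (1) with $w=w^t$. Then*

$$\mathbb E_h[\operatorname{cor}(h)]\ \ge\ \operatorname{cor}(\mathcal C)-\frac{\epsilon_0}{\gamma}-\frac1{\gamma\sqrt T}.$$

*Proof.* Draw $(x,y)\sim\mathcal D$. Given $(x,y)$, draw independent votes $a_t$ of mean $g^t(x)$ and $b_t$ of mean $\gamma y$, for $1\le t\le T$. Define the hybrids

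$$V^t=a_1+\dots+a_t+b_{t+1}+\dots+b_T,\qquad A_t=\mathbb E[y\,\rho(V^t)].$$

By the definition of $h$, we have $A_T=\mathbb E_h[\operatorname{cor}(h)]$. Given $y$, the sum $V^0$ has mean $Ny$ and variance at most $T$. Since $y\rho(Ny)=1$ and $\rho$ is $(1/N)$-Lipschitz,

$$A_0\ \ge\ 1-\frac{\mathbb E|V^0-Ny|}{N}\ \ge\ 1-\frac1{\gamma\sqrt T}.$$

The sums $V^t$ and $V^{t-1}$ share $T-1$ votes. Given $(x,y)$, the total $Z$ of these votes is distributed as $Z^t$ and is independent of $a_t$ and $b_t$. Because $a_t,b_t\in\{-1,1\}$, the definition of $p$ gives

$$N\big(\rho(Z+a_t)-\rho(Z+b_t)\big)=p(Z)\,(a_t-b_t).$$

Multiply by $y$ and take expectations. For every $c\in\mathcal C$,

$$\begin{aligned}
N(A_t-A_{t-1})&=\mathbb E\big[w^t(x,y)\,(y\,g^t(x)-\gamma)\big]\\
&\ge\gamma\,\mathbb E\big[w^t(x,y)\,(y\,c(x)-1)\big]-\epsilon_0&&\text{by (1)}\\
&\ge\gamma\,(\operatorname{cor}(c)-1)-\epsilon_0&&\text{as }w^t\le1\text{ and }y\,c(x)\le1 .
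\end{aligned}$$

Summing over $t$ and dividing by $N=\gamma T$ gives $A_T\ge A_0+\operatorname{cor}(c)-1-\epsilon_0/\gamma$. Insert the bound on $A_0$ and take the supremum over $c$. □

*Proof of Theorem 1.* Each round uses fresh points and coins. So, whatever happened in earlier rounds, $g^t$ violates (1) for $w=w^t$ with probability at most $\delta$. Hence Lemma 1 applies except with probability $\delta T$. Fix such an outcome of Step 1, which has not used $x_1,\dots,x_s$.

Let $\eta=e^{-s\epsilon^2/32}$. By Hoeffding's inequality, both of the following hold except with probability $\eta+2s\eta\le3s\eta$.

- The average of the numbers $\operatorname{cor}(h_j)$, and hence the largest of them, is at least $\mathbb E_h[\operatorname{cor}(h)]-\epsilon/4$.
- The empirical correlation of every $h_j$ is within $\epsilon/4$ of $\operatorname{cor}(h_j)$.

In that event $\operatorname{cor}(\hat h)\ge\mathbb E_h[\operatorname{cor}(h)]-3\epsilon/4$. Since $1/(\gamma\sqrt T)<\epsilon/4$, Lemma 1 gives the claimed accuracy.

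Finally, $\sqrt\eta\le\delta$ by the choice of $s$. The inequality $ze^{-z}\le1/e$ gives $s\sqrt\eta\le64/(e\epsilon^2)\le T$. The total failure probability is therefore at most $\delta T+3s\eta\le4\delta T$. □

## 4 Sample reuse in the original procedure

The procedure of [1] draws one labeled sample $S=((x_i,y_i))_{i\le s}$ and sets $H^0=0$. In round $t$ it relabels by $w(x,y)=\min\{1,e^{-yH^{t-1}(x)}\}$ and obtains a weak hypothesis $g^t$. It gives each $g\in\{g^t,-\operatorname{sign}(H^{t-1})\}$ the *score*

$$\frac1s\sum_{i=1}^s w(x_i,y_i)\,y_i\,g(x_i).$$

(The factor $y_i$ appears in Figure 1 of [1]. We treat its absence from Figure 2 there as a misprint.) The higher-scoring function, multiplied by its score, is added to $H^{t-1}$ to form $H^t$. The output is one of the classifiers $\operatorname{sign}(H^t)$.

In the example below, the first step size reveals $S$ to the weak learner, which then stalls the procedure. The example uses real-valued weak hypotheses, as Definition 1 of [1] permits.

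*Proof of Proposition 1.* Take $\gamma=\epsilon=1/4$ and $\epsilon_0=1/100$. Let $T=29/(\gamma\epsilon)^2$, $\delta=1/(100T)$ and $s=\lceil200(\gamma\epsilon)^{-2}\ln(1/\delta)\rceil$. Let $\mu$ be uniform on $100s$ points, let $f$ equal $1$ on half of them and $-1$ on the rest, and let $\mathcal C=\{f\}$. The promised correlation is $1-0.04-0.25=0.71$, and the promised probability is $0.96$.

Fix a set $B$ containing a quarter of the points. Choose $g^*$ so that $fg^*$ lies in $[-1,-0.99]$ on $B$ and in $[0.99,1]$ elsewhere. Regard $S$ as a multiset of $s$ points, and let $\alpha(S)$ be the average of $fg^*$ over $S$. By avoiding finitely many hyperplanes in the choice of $g^*$, we make $\alpha$ injective.

Call $S$ *typical* if its fraction of points in $B$ lies in $[0.24,0.26]$ and its average of $f$ lies in $[-0.1,0.1]$. By Hoeffding's inequality, $S$ is typical with probability at least $0.99$. For typical $S$ we have $0.47\le\alpha(S)\le1$. The finitely many targets

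$$f_S=f\cdot\min\{1,e^{-\alpha(S)fg^*}\}\qquad(S\text{ typical})$$

are then distinct, and each is more than $0.3$ from $f$ in the maximum norm. Choose $\lambda\in(0,0.1]$ smaller than half the distance between any two of them.

*The weak learner.* It uses enough labeled examples to estimate its target $f'$ within $\lambda$ at every point, with probability at least $1-\delta$. It then acts as follows.

- If the estimate is within $0.1$ of $f$, it returns $g^*$. When the estimate is accurate, $\mathbb E[g^*f']\ge\mathbb E[g^*f]-0.2\ge0.29>\gamma\ge\gamma\,\mathbb E[ff']$.
- Otherwise it finds the nearest $f_S$, and returns the function $g$ that is $0$ on $S$ and $\gamma f$ elsewhere. Since $\mu(S)\le\epsilon_0$, we have $\mathbb E[gf']\ge\gamma\,\mathbb E[ff']-\epsilon_0$.

So Definition 1 is satisfied.

*The run.* With probability at least $0.99-\delta T=0.98$, the sample $S$ is typical and all $T$ estimates are accurate. Assume this event.

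In round 1 the target is $f$, so the learner returns $g^*$. Its score is $\alpha(S)\ge0.47$, while $-\operatorname{sign}(H^0)$ scores at most $0.1$. Hence $H^1=\alpha(S)g^*$.

In any round that starts from $H^1$, the target is $f_S$. The learner returns a function vanishing on $S$, which scores $0$. The function $-\operatorname{sign}(H^1)$ scores at most $0.26-0.74/e<0$. The step is therefore zero, and $H^t=H^1$ for all $t\ge1$.

The output is thus $\operatorname{sign}(H^0)$ or $\operatorname{sign}(g^*)$. Their correlations are $0$ and $1/2$. □

## 5 Conclusion

Agnostic boosting follows from three facts about a majority vote with a random threshold. Its expected outcome is affine in each vote, no vote is pivotal with probability above $1/(\gamma T)$, and noisy copies of the label almost always win. The weak learner's guarantee is used once per replacement. The booster estimates nothing during the rounds, so a single validation sample suffices, and its size does not depend on $\gamma$.
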